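# A Short Proof for Popular Matchings under Matroid Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kamiyama characterized popular matchings under matroid constraints when applicants have strict preferences, and derived a polynomial-time algorithm in the independence oracle model. We give a short proof of both results. The characterization follows from one counting formula, with no analysis of circuits and no linear programming duality. The algorithm then needs one call to matroid partition.

## 1 Introduction

Suppose that applicants are to be assigned to posts, and that each applicant ranks the posts acceptable to her. An assignment is popular if it does not lose a vote among the applicants to any other assignment. This notion is due to Gärdenfors [3]. Abraham, Irving, Kavitha and Mehlhorn [1] characterized popular matchings by means of two distinguished posts for each applicant, and Manlove and Sng [10] allowed posts to have capacities. Kamiyama [5] replaced the capacities by matroids. For strict preferences, he extended the characterization [5, Theorem 2] and obtained a polynomial-time algorithm [5, Theorem 10]. His proof establishes the necessity of two conditions separately, each by a three-case analysis of fundamental circuits, and then establishes their sufficiency by building an injection between voters.

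More general problems have since been solved. Kamiyama [6] allowed ties. Kavitha, Makino, Schlotter and Yokoi [8] allowed partial orders and an arbitrary matroid on the edge set, using dual solutions of a linear program over the matroid intersection polytope. Iwamasa, Kobayashi, Mahara and Takazawa [4] treated strict preferences, an arbitrary matroid and weighted voters. Their necessity proof [4, Section 3] again distinguishes cases on fundamental circuits, and it uses a lemma on multiple exchanges.

This paper gives a shorter proof of the two theorems of [5]. As in [5], preferences are strict and all votes have equal weight. We first show that, once the edges of the applicants who gain are fixed, the largest possible margin against a matching is a difference of two ranks. Sufficiency is immediate from this formula. Both necessary conditions follow from one application of it, to a set of at most two edges. The argument works unchanged for an arbitrary matroid on the edge set, so we present it in that form.

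Our contribution is this proof, and several of its ingredients have antecedents. Letting two applicants gain at the expense of one is the idea of [1], also used in [4, 5]. Here the formula produces the winning matching, so we never identify the loser or check that a sequence of exchanges is feasible. The formula is related to the known view of popularity as a maximum-weight problem (see [7, 8]). Condition (b) of Theorem 2 is a matroid form of the description by envy that Kondratev and Nesterov [9] gave for posts of capacity one. The algorithm is that of [5], restated on the set of applicants.

Section 2 contains the definitions and the standard facts that we need. We prove the characterization in Section 3 and treat the algorithm in Section 4.

## 2 Preliminaries

We write $X+x$ for $X\cup\{x\}$ and $X-x$ for $X\setminus\{x\}$. A *matroid* $(U,\mathcal I)$ consists of a finite set $U$ and a nonempty family $\mathcal I$ of subsets of $U$, called *independent sets*, with two properties.

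**(I1)** Every subset of an independent set is independent.

**(I2)** For independent sets $I,J$ with $|I|<|J|$, some $u\in J\setminus I$ makes $I+u$ independent.

### 2.1 Problem formulation

An instance consists of a finite bipartite graph between a set $A$ of *applicants* and a set $P$ of *posts*, with edge set $E$, and a matroid $\mathcal M=(E,\mathcal I)$ given by an independence oracle. The set of edges at a vertex $v$ is denoted by $E(v)$. Each applicant $a$ has a strict linear preference order on $E(a)$. Her worst edge is her *last resort*, which stands for being unassigned. Adding a last resort to an independent set always preserves independence.

A *matching* is an independent set $M$ that contains exactly one edge $\mu_M(a)$ of each applicant $a$. For matchings $M$ and $N$, let $\mathsf{pre}_M(N)$ count the applicants $a$ who prefer $\mu_N(a)$ to $\mu_M(a)$. We call $M$ *popular* if $\mathsf{pre}_M(N)\le \mathsf{pre}_N(M)$ for all matchings $N$. The problem is to find a popular matching or to report that there is none.

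We assume that every single edge is independent, since other edges lie in no matching and can be deleted. We also assume that every applicant has an edge besides her last resort, since other applicants affect no vote and can be removed.

### 2.2 Examples

In the problem of [5], each post $p$ has its own matroid $\mathcal M_p$ on $E(p)$, and each last resort leads to a private post. This is the case in which $\mathcal M$ is the direct sum of the matroids $\mathcal M_p$. That is, a set $X$ is independent if $X\cap E(p)$ is independent in $\mathcal M_p$ for every $p$. An oracle for $\mathcal M$ is obtained by asking the oracle of each post once. Uniform matroids $\mathcal M_p$ give the capacities of [10].

### 2.3 Matroids

A *base of* $X\subseteq E$ is a maximal independent subset of $X$. By (I2), all bases of $X$ have the same size $r(X)$. Put
$$\mathrm{cl}(X):=\{e\in E\mid r(X+e)=r(X)\}.$$
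We say that $X$ *spans* the elements and the subsets of $\mathrm{cl}(X)$. We use the following textbook facts freely (see [11, Chapter 1]).

- $X$ spans $Y$ if and only if $r(X\cup Y)=r(X)$. In that case $\mathrm{cl}(Y)\subseteq\mathrm{cl}(X)$.
- An independent subset of $X$ is a base of $X$ if and only if it spans $X$.
- For an independent set $I$ and $e\notin I$, the set $I+e$ is independent if and only if $I$ does not span $e$.

The only other result that we cite is the matroid partition algorithm. It is needed only in Section 4, where it takes the place of the matroid intersection algorithm used in [5].

**Theorem 1** (Edmonds and Fulkerson [2]; see [12, Chapter 42]). *Given independence oracles for matroids $(U,\mathcal J_1)$ and $(U,\mathcal J_2)$, one can find $Z\in\mathcal J_1$ with $U\setminus Z\in\mathcal J_2$, or decide that no such $Z$ exists, in time polynomial in $|U|$.*

## 3 Characterization

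Let $f(a)$ be the best edge of an applicant $a$, and put $F:=\{f(a)\mid a\in A\}$. Let $s(a)$ be her best edge outside $\mathrm{cl}(F)$. This edge exists, because her last resort is not in $F$ and can be added to a base of $F$. Given a matching $M$, we call an edge $e\in E(a)$ *envied* if $a$ prefers $e$ to $\mu_M(a)$.

**Theorem 2.** *For a matching $M$ in an instance as in Section 2.1, the following are equivalent.*

**(a)** *$M$ is popular.*

**(b)** *$M\cap F$ spans every envied edge.*

**(c)** *$M\cap F$ is a base of $F$, and $\mu_M(a)\in\{f(a),s(a)\}$ for every applicant $a$.*

When $\mathcal M$ is the direct sum of the matroids $\mathcal M_p$, bases and spans are determined post by post. Then $f(a)$ and $s(a)$ are the $f$-edge and the $s$-edge of [5], and (c) consists of the conditions (P1) and (P2) there. Thus Theorem 2 contains [5, Theorem 2].

The proof needs one lemma. Fix a matching $M$. A *claim* is an independent set of envied edges containing at most one edge of each applicant. For a claim $X$, let $M_X$ consist of the edges of $M$ whose applicants have no edge in $X$.

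**Lemma 3.** *$M$ is popular if and only if $M_X$ spans $X$ for every claim $X$.*

*Proof.* Let $N$ be a matching. Its envied edges form a claim $X$, and exactly $|X|$ applicants prefer $N$. Since preferences are strict, each other applicant either keeps her edge or prefers $M$. Hence
$$
\begin{aligned}
\mathsf{pre}_M(N)-\mathsf{pre}_N(M)&=|X|-|M_X\setminus N|\\
&=|N\cap(X\cup M_X)|-|M_X|\;\le\; r(X\cup M_X)-r(M_X).
\end{aligned}
\tag{1}
$$
Conversely, every claim $X$ arises from a matching $N$ for which (1) is an equality. Indeed, $X\cup M_X$ has one edge of each applicant, so we may extend $X$ to a base of $X\cup M_X$ and give every applicant left without an edge her last resort. Therefore $M$ is popular if and only if $r(X\cup M_X)=r(M_X)$ for every claim $X$. ∎

*Proof of Theorem 2.* **(b) ⇒ (a).** An applicant who holds her best edge has no envied edge. So $M\cap F\subseteq M_X$ for every claim $X$, and Lemma 3 applies.

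**(a) ⇒ (b).** Suppose that $M\cap F$ does not span an envied edge $e$. Then $(M\cap F)+e$ is independent. It has at most $|M|$ elements, because the applicant of $e$ holds an edge of $M\setminus F$. By (I2), we can add edges of $M$ to it until it has size $|M|$. The result is an independent set $M-g+e$ with $g\in M\setminus F$. Thus $e\notin\mathrm{cl}(M-g)$.

Let $b$ be the applicant of $g$. Since $g\notin F$, the edge $f(b)$ is envied. Put $d:=e$ if $e\in E(b)$, and $d:=f(b)$ otherwise. Extend $\{d\}$ to a base $X$ of $\{d,e\}$. Then $X$ is a claim containing an edge of $b$, so $M_X\subseteq M-g$. Lemma 3 now gives the contradiction
$$e\in\mathrm{cl}(X)\subseteq\mathrm{cl}(M_X)\subseteq\mathrm{cl}(M-g).$$

**(b) ⇒ (c).** Every edge of $F\setminus M$ is envied. So $M\cap F$ is a base of $F$, and $\mathrm{cl}(M\cap F)=\mathrm{cl}(F)$. If $\mu_M(a)\ne f(a)$, then $\mu_M(a)$ lies outside this closure because $M$ is independent, while all better edges of $a$ lie inside it by (b). Hence $\mu_M(a)=s(a)$.

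**(c) ⇒ (b).** An envied edge of $a$ is better than $s(a)$, so it lies in $\mathrm{cl}(F)=\mathrm{cl}(M\cap F)$. ∎

## 4 Algorithm

By Theorem 2, it only remains to choose the applicants who receive their best edges. For $Z\subseteq A$, write $f(Z)$ and $s(Z)$ for the images of $Z$ under the injective maps $f$ and $s$. Define
$$\mathcal J_1:=\{Z\subseteq A\mid f(Z)\in\mathcal I\},\qquad
\mathcal J_2:=\{Z\subseteq A\mid r(F\cup s(Z))=r(F)+|Z|\}.$$
Every base $B$ of $F$ spans $F$ and is disjoint from $s(A)$. Hence $r(B\cup s(Z))=r(F\cup s(Z))$ and $|B\cup s(Z)|=r(F)+|Z|$. So, whichever base $B$ we take,
$$Z\in\mathcal J_2\iff B\cup s(Z)\in\mathcal I.\tag{2}$$
Both $\mathcal J_1$ and, by (2), $\mathcal J_2$ inherit (I1) and (I2) from $\mathcal I$. They therefore define matroids on $A$.

**Algorithm**

**Step 1.** Find $Z\in\mathcal J_1$ with $A\setminus Z\in\mathcal J_2$. If there is none, report that no popular matching exists and stop.

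**Step 2.** Extend $Z$ greedily to a maximal member $Z'$ of $\mathcal J_1$, and output $f(Z')\cup s(A\setminus Z')$.

**Theorem 4.** *For every instance as in Section 2.1, the algorithm finds a popular matching or correctly reports that none exists. Its running time and its number of oracle calls are polynomial in $|E|$.*

*Proof.* A set $Z$ is maximal in $\mathcal J_1$ exactly when $f(Z)$ is a base of $F$. By Theorem 2 and by (2) with $B=f(Z)$, the popular matchings are therefore exactly the sets $f(Z)\cup s(A\setminus Z)$ such that $Z$ is maximal in $\mathcal J_1$ and $A\setminus Z\in\mathcal J_2$. So a negative answer in Step 1 is correct. In Step 2, the set $A\setminus Z'$ is contained in $A\setminus Z$ and hence belongs to $\mathcal J_2$. So the output is a popular matching.

For the running time, compute one base $B$ of $F$ greedily. Then $s(a)$ is the best edge $e\in E(a)\setminus B$ with $B+e\in\mathcal I$. Membership in $\mathcal J_1$ and, by (2), in $\mathcal J_2$ can be tested with one oracle call. Thus Step 1 takes polynomial time by Theorem 1, and Step 2 takes at most $|A|$ further calls. ∎

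Theorem 4 also proves [5, Theorem 10] for the algorithm as it is phrased there. That algorithm intersects two matroids on $F\cup s(A)$. One allows one edge per applicant. The other is the direct sum of $\mathcal J_1$ and $\mathcal J_2$, carried to the edges by $f$ and $s$. The common independent sets that cover $A$ are exactly the sets $f(Z)\cup s(A\setminus Z)$ with $Z$ as in our Step 1, and the subsequent exchanges in [5] are our Step 2.

Finally, matroid partition is inherent in the problem. Take any two matroids on $A$ in which all singletons are independent, and place copies of them at two posts $p_1$ and $p_2$. Let every applicant rank $p_1$ first, $p_2$ second and her last resort third. Then $f(a)=(a,p_1)$ and $s(a)=(a,p_2)$, so $\mathcal J_1$ and $\mathcal J_2$ are the given matroids. A popular matching exists exactly when $A$ can be partitioned into an independent set of the first and an independent set of the second.
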